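# Gibbs Sampling with Improper Posteriors Can Draw Every Picture

Claude

*Autonomous unpublished manuscript*

Key Words: Beta-Binomial Model, Poisson-Gamma Model, Density Estimation, Null Markov Chain, Local Time.

## Abstract

When a Gibbs sampler is run on an improper posterior, the usual average of conditional densities is still a probability density. We ask which densities can appear. We treat the beta-binomial and Poisson-gamma hierarchies with power hyperpriors, under explicit conditions on the counts. Each cycle draws the group parameters and then the two hyperparameters in turn (shape before rate in the gamma case) from their exact conditionals. If the posterior is proper, the estimate converges to its marginal. If it is improper, then almost surely every probability density is a total variation limit point of the estimate. Except at the boundary of propriety, each neighborhood of each density also has probability bounded away from zero at all large run lengths. We determine as well which of these chains are null recurrent and which are transient.

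## 1. Introduction

A Gibbs sampler needs only the full conditional densities of a model, and these can all be proper when the posterior is not. Hobert and Casella (1993) introduce this difficulty with the hierarchy

$$Y\mid p\sim Binomial(J,p),\qquad p\mid r,s\sim Beta(r,s). \tag{1.1}$$

One puts a prior on $(r,s)$, draws $p$, $r$ and $s$ in turn, and estimates the posterior density of $p$ by

$$\hat\pi_M(p)=\frac1M\sum_{n=0}^{M-1}\pi(p\mid r_n,s_n,y). \tag{1.2}$$

Under the flat prior the posterior is improper. Yet (1.2) is a mixture of beta densities, so it can be plotted like any other posterior. Hobert and Casella call the picture phony. Our question is which phony pictures the sampler can draw.

Two answers suggest themselves. The infinite posterior mass lies at large $r+s$, where $p$ has approximately the $Beta(y+1,J-y+1)$ distribution, so (1.2) might converge to that density. Alternatively, since the sampler moves slowly when $r+s$ is large, (1.2) might collapse to a spike at a random location.

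Both answers are wrong. If $2\le y\le J-2$, then with probability one a single run of (1.2) comes arbitrarily close, infinitely often, to *every* probability density on $(0,1)$. The reason is that the time the sampler needs to move $p$ appreciably grows in proportion to the time it has already run.

Earlier work on such samplers describes averages that vanish. Hobert and Casella (1996) show that the chain is not positive recurrent, and that averages of suitable functions vanishing at infinity have limit zero or no limit. Athreya and Roy (2014) show that averages of integrable functions tend to zero along null recurrent Harris chains, and construct consistent regeneration estimators. These results do not identify the limit points of (1.2), whose summand is neither integrable in $(r,s)$ nor vanishing at infinity. In other models, parameters with a proper embedded posterior can behave well (Gelfand and Sahu 1999; see also Lindqvist and Taraldsen 2018). Propriety in the hierarchies considered here is studied by Hadjicostas and Berry (1999) and Tak and Morris (2017).

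The closest analogues we know are in infinite ergodic theory. For certain interval maps with finitely many neutral fixed points, the weak limit points of the empirical measures fill the simplex of measures on those points (Aaronson, Thaler and Zweimüller 2005; Coates, Melbourne and Talebi 2024). Here the limit set is infinite dimensional, the topology is total variation, and the chain may be transient. Our proofs use three classical ideas: test functions in the manner of Lamperti (1960), the Fourier approach to local time (Berman 1969), and repeated trials on growing time scales, as in Strassen (1964).

Section 2 defines the models and states the theorems. Section 3 describes the hyperparameter chain and deduces the main theorem from three propositions. Section 4 works through the beta-binomial model, and Section 5 discusses the scope of the results. The remaining proofs are in the Appendix.

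## 2. Conjugate Hierarchical Models

There are $K\ge1$ conditionally independent groups, with counts $y_i$ and known sizes $J_i>0$. The two models are

$$\begin{aligned}\text{Poisson:}&\quad y_i\mid\lambda_i\sim Poisson(J_i\lambda_i), &&\lambda_i\mid r,s\sim Gamma(r,s),\\ \text{binomial:}&\quad y_i\mid p_i\sim Binomial(J_i,p_i), &&p_i\mid r,s\sim Beta(r,s),\end{aligned}$$

where $s$ is the rate of the gamma distribution. Write $x=(r,s)$ and $t=r+s$. In both models the hyperprior density is

$$g(r,s)=r^{c-1}s^{d-1}t^{\gamma-c-d},\qquad c,d>0,\quad\gamma\in\mathbb R. \tag{2.1}$$

The prior mass of the shell $\{T\le t<2T\}$ is therefore proportional to $T^\gamma$.

Let $\theta_i$ be $\log\lambda_i$ or $\operatorname{logit}p_i$. Given $x$, it has density $\exp\{rV_1(\theta)+sV_2(\theta)-\phi(x)\}$. Conditioning on the data replaces $x$ by $x+z_i$. The table gives these quantities and the second-stage mean $\mu$.

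| | Poisson | Binomial |
|---|---|---|
| $(V_1,V_2)$ | $(\log\lambda,\,-\lambda)$ | $(\log p,\,\log(1-p))$ |
| $\phi(x)$ | $\log\Gamma(r)-r\log s$ | $\log\{\Gamma(r)\Gamma(s)/\Gamma(t)\}$ |
| $z_i$ | $(y_i,\,J_i)$ | $(y_i,\,J_i-y_i)$ |
| $\mu$ | $r/s$ | $r/t$ |

Put $Y=\sum y_i$ and $N=\sum J_i$. Let $k_0$ count the groups with $y_i>0$ in the Poisson model, and those with $0<y_i<J_i$ in the binomial model. We assume throughout that

$$k_0+\gamma>0,\qquad Y+c>\max(\gamma,1),\qquad N-Y+d>\max(\gamma,1), \tag{2.2}$$

where the last condition is required only in the binomial model.

The formal posterior of $x$ is $\pi(dx)=g(x)L(x)\,dx$, with

$$L(x)=\prod_i\exp\{\phi(x+z_i)-\phi(x)\}.$$

The function $L$ is bounded, being proportional to a probability, and is $O(t^{k_0})$ as $t\to0$. As $t\to\infty$ with $\log(r/s)$ bounded, it approaches the positive likelihood of the completely pooled model. Hence $\pi\{t\le T\}$ is finite for every $T$, and for large $T$

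$$\pi\{T\le t<2T\}\asymp\pi\{T\le t<2T,\ |\log(r/s)|\le1\}\asymp T^\gamma. \tag{2.3}$$

In particular, the posterior is proper if and only if $\gamma<0$.

One Gibbs cycle draws $(\theta_1,\dots,\theta_K)$, then $r$, then $s$. The conditionals of $r$ and $s$ are integrable at zero because $c,d>0$, and they decay at least exponentially at infinity. The pairs $X_n=(r_n,s_n)$ form a Markov chain with a strictly positive transition density and invariant measure $\pi$. Define

$$\hat\pi_M(\theta_1)=\frac1M\sum_{n=0}^{M-1}\pi(\theta_1\mid X_n,\mathbf y),$$

and write $\|\cdot\|$ for the $L^1$ norm. Changing variables from $\theta_1$ to $\lambda_1$ or $p_1$ does not change $L^1$ distances.

**Theorem 1.** *Assume (2.1) and (2.2). For either model and every starting point, the following hold.*

*(i) If $\gamma<0$, then $\|\hat\pi_M-\pi(\cdot\mid\mathbf y)\|\to0$ almost surely.*

*(ii) If $\gamma\ge0$, then almost surely*

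$$\liminf_{M\to\infty}\|\hat\pi_M-q\|=0\quad\text{simultaneously for all probability densities }q.$$

*(iii) If $\gamma>0$, then for every probability density $q$ and every $\varepsilon>0$,*

$$\liminf_{M\to\infty}P(\|\hat\pi_M-q\|<\varepsilon)>0.$$

**Proof.** See Section 3.

Part (iii) shows that, for $\gamma>0$, the effect is not confined to exceptional run lengths. The theorem also determines the behavior of ordinary Monte Carlo sums. Let $\theta_1^{(n)}$ be the draw made from $X_n$.

**Corollary 1.** *Under the conditions of Theorem 1(ii), let $h$ be bounded and measurable. Almost surely, the set of limit points of $M^{-1}\sum_{n<M}h(\theta_1^{(n)})$ is $[\operatorname{ess\,inf}h,\operatorname{ess\,sup}h]$.*

**Proof.** The difference between this average and $\int h\hat\pi_M$ is an average of bounded martingale differences, so it tends to zero. The numbers $\int hq$ are dense in the stated interval. □

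Hobert and Casella (1993) close by asking whether such chains are recurrent or transient. For these models the threshold differs from the threshold for propriety.

**Theorem 2.** *Assume (2.1) and (2.2). The chain $X_n$ is positive recurrent if $\gamma<0$, null recurrent if $0\le\gamma\le1$, and transient if $\gamma>1$.*

**Proof.** See the Appendix.

## 3. The Hyperparameter Chain

We work with

$$u=\log r,\qquad v=\log s,\qquad w=u-v,\qquad m=s\mu,\qquad\sigma^2=\frac1{Km}.$$

Thus $w$ is $\log\mu$ or $\operatorname{logit}\mu$. Fix $\delta\in(0,1)$ and a large $t_0$, both to be specified in the Appendix, and set

$$\Omega=\{x:\ t\ge t_0,\ \min(r,s)\ge t^\delta,\ \mu\le\log^2t\}.$$

On $\Omega$ we have $1/(Kt)\le\sigma^2\le2t^{-\delta}$.

The letter $C$ denotes a positive constant that may change from line to line. We write $\tilde O(a)$ for a quantity bounded by $Ca(\log t)^C$. A quantity is *negligible* if it is $O(t^{-j})$ for every $j$. These bounds are uniform on $\Omega$, with constants independent of $t_0$ once $t_0$ is large.

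Call a step *regular*, and denote this event by $\mathcal G$, if it starts in $\Omega$ and

$$|\Delta u|,\ |\Delta v|\le4\sigma\log t.$$

We take $t_0$ large enough that the right side is at most $1/10$. Finally, put $\omega=0$ in the Poisson model and $\omega=\mu$ in the binomial model, and define

$$b(w)=Y-N\mu-d-(\gamma-c-d)\frac st+\omega,\qquad\Sigma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}. \tag{3.1}$$

**Proposition 1.** *For $x\in\Omega$:*

*(i) $P_x(\mathcal G^c)$ is negligible. This remains true if $s$ is drawn before $r$.*

*(ii) In total variation, $\pi(\theta_1\mid x,\mathbf y)$ is within $\tilde O(\sigma)$ of $N(w,1/m)$, and the law of $(\Delta v,\Delta w)$ is within $\tilde O(\sigma)$ of $N(0,\sigma^2\Sigma)$.*

*(iii) $E_x[\Delta v;\mathcal G]=(\gamma-1)\sigma^2+\tilde O(\sigma^3)$ and $E_x[\Delta w;\mathcal G]=b(w)\sigma^2+\tilde O(\sigma^3)$.*

By (ii), the matrix of second moments on $\mathcal G$ is $\sigma^2\Sigma+\tilde O(\sigma^3)$. Taylor's theorem then gives, for smooth $f(v,w)$,

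$$E_x[f(X_1)-f(x);\mathcal G]=\sigma^2\mathcal Af(x)+\tilde O(\sigma^3)\,|f|_3(x). \tag{3.2}$$

Here $|f|_3(x)$ bounds the derivatives of orders one to three within distance one of $(v,w)$, and

$$\mathcal A=\partial_v^2-\partial_v\partial_w+\partial_w^2+(\gamma-1)\partial_v+b(w)\partial_w.$$

The next proposition is where impropriety enters. It says that $s_n$ keeps catching up with the elapsed time, at moments when $\mu_n$ is not extreme.

**Proposition 2.** *Let $\gamma\ge0$. There are constants $w_1>0$ and $\varepsilon_0\in(0,1/2]$ such that, for Lebesgue-almost every starting point, the times*

$$\tau_R=\inf\{n:\ |w_n|\le w_1,\ s_n\ge\varepsilon_0(n+R)\}$$

*are almost surely finite for all large $R$. If $\gamma>0$, then $(\tau_R+s_{\tau_R})/R$ is bounded in probability as $R\to\infty$.*

From such a state, any picture can be drawn in a time proportional to $s$.

**Proposition 3.** *Fix a probability density $q$ and $\varepsilon,w_1>0$. There is $T_0$ with the following property. For each $T_1>T_0$ there are $p_0>0$ and $R_0$ such that*

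$$P_x(\|\hat\pi_M-q\|<\varepsilon)\ge p_0\quad\text{whenever }|w|\le w_1,\ s\ge R_0,\ T_0s\le M\le T_1s.$$

The three propositions are proved in the Appendix.

**Proof of Theorem 1.** If $\gamma<0$, the chain is positive Harris recurrent. By the ergodic theorem and Fubini's theorem, almost surely $\hat\pi_M\to\pi(\cdot\mid\mathbf y)$ almost everywhere. Scheffé's lemma gives (i).

It suffices to prove (ii) and (iii) for almost every starting point. Indeed, $X_1$ has a density, and dropping the first iterate changes $\hat\pi_M$ by at most $2/M$. For (iii) one then applies Fatou's lemma. Fix $q$ and $\varepsilon$, and increase $T_0$ in Proposition 3 so that $T_0\ge2/(\varepsilon\varepsilon_0)$.

For (ii), take $T_1=T_0+1$. By Proposition 2 there are almost surely infinitely many $n$ with

$$|w_n|\le w_1,\qquad s_n\ge\max(\varepsilon_0n,R_0,1).$$

At such a time let $M=\lceil T_0s_n\rceil$. With conditional probability at least $p_0$, the next $M$ terms average to within $\varepsilon$ of $q$. The earlier terms have total weight $n/(n+M)\le\varepsilon/2$, so in that case $\|\hat\pi_{n+M}-q\|<2\varepsilon$.

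Let $E_k$ be the event that $\|\hat\pi_M-q\|<2\varepsilon$ for some $M\ge k$. We have shown that $P(E_k\mid X_0,\dots,X_n)\ge p_0$ infinitely often. Lévy's zero-one law gives $P(E_k)=1$ for every $k$. Letting $\varepsilon\downarrow0$ and letting $q$ range over a countable dense set proves (ii).

For (iii), choose $C_1$ so that $P(\tau_R+s_{\tau_R}\le C_1R)\ge1/2$ for large $R$. Given a large $M$, put $R=M/\{C_1(T_0+1)\}$. On this event,

$$\frac{\tau_R}M\le\frac\varepsilon2,\qquad T_0s_{\tau_R}\le M-\tau_R\le\frac{C_1(T_0+1)}{\varepsilon_0}\,s_{\tau_R}.$$

Apply Proposition 3 at time $\tau_R$, with $T_1=C_1(T_0+1)/\varepsilon_0$. It gives $P(\|\hat\pi_M-q\|<2\varepsilon)\ge p_0/2$. □

## 4. A Detailed Example: The Beta-Binomial Model

Take $c=d=1$. Suppose that $2\le Y\le N-2$ and that some group has $0<y_i<J_i$. Then (2.2) holds for each of the following priors.

| $g(r,s)$ | $\gamma$ | Chain | Limit points of $\hat\pi_M$ |
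|---|---|---|---|
| $(r+s)^{-5/2}$ | $-1/2$ | positive recurrent | the marginal posterior |
| $(r+s)^{-2}$ | $0$ | null recurrent | all densities |
| $(r+s)^{-1}$ | $1$ | null recurrent | all densities |
| $1$ | $2$ | transient | all densities |

In the last three rows, the running Monte Carlo mean of $p_1$ has lower limit $0$ and upper limit $1$ almost surely. This is so even if the data consist of a million successes and a million failures.

Proposition 1 displays the mechanism. When $s$ is large and $\mu$ stays away from $0$ and $1$,

$$E_x[\Delta s;\mathcal G]=\frac\gamma{K\mu}+o(1),\qquad E_x[(\Delta w)^2;\mathcal G]\sim\frac2{K\mu s}.$$

Informally, for $\gamma>0$ the first formula makes $s_n$ of order $n$. The second then makes the variance accumulated by $\operatorname{logit}\mu$ between times $n$ and $2n$ of order one. Each doubling of the run replaces half of the picture, while $\mu$ neither freezes nor averages out.

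The flat prior is Example 2 of Hobert and Casella (1993), and for it (2.2) reduces to $2\le Y\le N-2$. Their Example 1 is the Poisson model with prior $s^a\,dr\,ds$, where $a>-1$. There $\gamma=a+2$, and (2.2) reduces to $Y>a+1$. Under these conditions, both of their chains are transient and both draw every picture.

## 5. Conclusions

For the samplers studied here, the density estimate either converges to the correct answer or has every density as a limit point. The change occurs exactly where propriety is lost, and it does not depend on whether the chain remains recurrent. In the improper case, a user who runs the sampler until the plot agrees with a chosen density, to any fixed total variation tolerance, will almost surely stop.

We give no numerical bound on the waiting time, which may be enormous for a density far from what the data support. We do not claim Theorem 1(iii) at $\gamma=0$, and we do not treat data that violate (2.2).

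The sampler matters as well. Drawing $r$ and $s$ separately makes $\log s$ and $w$ move on the same time scale, and the proof rests on that fact. Joint updates of $(r,s)$, updates in mean and precision coordinates, and Metropolis steps would require separate analyses.

## Appendix

We begin with two standard facts, in the forms needed below.

**Lemma 1.** *Let $F,H\ge0$, with $H$ finite, $\pi(F)<\infty$ and $\pi(H)=\infty$. The following hold almost surely, with sums starting at $n=1$.*

*(i) If the chain is transient, then $\sum F(X_n)<\infty$.*

*(ii) If it is recurrent, then $\sum H(X_n)=\infty$ and $\sum_{n\le M}F(X_n)=o\big(\sum_{n\le M}H(X_n)\big)$.*

*In either case, for every constant $C$, the partial sums of $(CF-H)(X_n)$ are bounded above.*

**Proof.** The chain is irreducible, and its transition operator $P$ is a positive contraction of $L^1(\pi)$. In the transient case, countably many uniformly transient sets cover the state space. Some strictly positive integrable function therefore has finite potential. Hopf's decomposition (Krengel 1985, Section 3.1) then gives $\sum P^nF<\infty$ almost everywhere. Since $X_1$ has a density, (i) follows.

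A recurrent chain is Harris recurrent on a set of full measure, which our chain enters in one step. By Theorem 17.3.2 of Meyn and Tweedie (1993), ratios of sums of integrable functions converge to the ratios of their $\pi$-integrals. Apply this to $F$ and to integrable minorants of $H$. □

**Lemma 2.** *Let $\tau$ be a stopping time, and let $Z_n$, $n\le\tau$, be adapted and bounded above by a constant $C_0\ge0$, with $Z_0$ constant. Suppose that $E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge A_n$ on $\{n<\tau\}$, where $A_n$ is adapted and finite. Put $D_n=\sum_{k<n}A_k$. Then, for $a,a'>0$,*

$$P\Big(\sup_{n\le\tau}(D_n-Z_n)>a'\Big)\le P\big(\inf_nD_n<-a\big)+\frac{C_0+a-Z_0}{a'}.$$

*In particular, if $D_n\to\infty$ almost surely, then $\tau<\infty$ almost surely.*

**Proof.** Stop $C_0+a+D_n-Z_n$ at $\tau$ or at the first $n$ with $D_{n+1}<-a$, whichever comes first. This gives a nonnegative supermartingale, and we apply the maximal inequality. □

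### Proof of Proposition 1

Put $\Lambda=\log t$ and $\bar V=K^{-1}\sum V(\theta_i)$. Define

$$S_1=\frac rm\{\bar V_1-\phi_r(x)\},\qquad S_2=\frac sm\{\bar V_2-\phi_s(x)\},$$

and, for $x'=(r',s')=(re^{\Delta u},se^{\Delta v})$,

$$\Phi_1(x')=\frac rm\{\phi_r(x')-\phi_r(x)\},\qquad\Phi_2(x')=\frac sm\{\phi_s(x')-\phi_s(x)\}.$$

Let $\psi$ be the digamma function. The gradient of $\phi$ is $(\psi(r)-\log s,\,-r/s)$ in the Poisson model and $(\psi(r)-\psi(t),\,\psi(s)-\psi(t))$ in the binomial model. For large $z$, the difference $\psi(z)-\log z$ is $O(z^{-1})$ and has derivative $O(z^{-2})$. Also $m/r=1-\omega$ and $m/s=\mu$. Therefore, when $|\Delta|=|\Delta u|+|\Delta v|\le1$,

$$\begin{aligned}\Phi_1&=\Delta w-\tfrac12\omega(\Delta w)^2+O(|\Delta|^3+|\Delta|/m),\\ \Phi_2&=-\Delta w-\tfrac12(1-\omega)(\Delta w)^2+O(|\Delta|^3+|\Delta|/m).\end{aligned} \tag{A.1}$$

We use the following observation three times. Suppose a density has negligible mass outside an interval of length $O(\sigma\Lambda)$ containing $[a_0-\sigma\Lambda,a_0+\sigma\Lambda]$. Suppose its logarithmic derivative on that interval is $-(a-a_0)/\sigma_1^2+\tilde O(1)$, where $\sigma_1\asymp\sigma$. Integration shows that it is within $\tilde O(\sigma)$ of $N(a_0,\sigma_1^2)$ in total variation, and that its values at the endpoints are negligible.

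*The draw of $\theta$.* The variables $a_i=\theta_i-w$ are independent, with log-concave densities. The logarithmic derivative at $a$ is

$$r+y_i-(s+J_i)e^{w+a}\qquad\text{or}\qquad r+y_i-(t+J_i)\frac{e^{w+a}}{1+e^{w+a}}.$$

For $|a|\le\sigma\Lambda$, both equal $-ma+\tilde O(1)$. Log-concavity makes the mass outside this interval negligible. Thus $a_i$ is within $\tilde O(\sigma)$ of $N(0,1/m)$, and the mean $\bar a$ is within $\tilde O(\sigma)$ of $N(0,\sigma^2)$. When all $|a_i|\le\sigma\Lambda$, expansion of $V$ gives

$$S_1=\bar a+\tilde O(\sigma^2),\qquad S_2=-\bar a+\tilde O(\sigma^2).$$

*The draw of $r$.* Condition on such a $\theta$. Put

$$G_1=c+(\gamma-c-d)r/t,\qquad G_2=d+(\gamma-c-d)s/t.$$

These functions are bounded, and $G_1+G_2=\gamma$. For $|\Delta u|\le2\sigma\Lambda$, the logarithmic derivative of the density of $\Delta u$ is

$$\sigma^{-2}e^{\Delta u}\{S_1-\Phi_1(r',s)\}+G_1(r',s)=-\frac{\Delta u-\bar a}{\sigma^2}+\tilde O(1).$$

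To bound the tails, note that the density of $r'$ is proportional to $g(r',s)e^{h(r')}$, where $h(r')=K\{r'\bar V_1-\phi(r',s)\}$ is concave. At the endpoints $re^{\pm2\sigma\Lambda}$, the function $h$ is at least $\Lambda^2/C$ below its maximum. Beyond them it decreases at rate at least $1/t$. Moreover, for all $r'>0$,

$$g(r',s)/g(r,s)\le Ct^C\{(r')^{c-1}+(r')^C\}.$$

Since $c>0$, the tail mass is negligible. Hence $\Delta u$ is conditionally within $\tilde O(\sigma)$ of $N(\bar a,\sigma^2)$.

*The draw of $s$.* Condition also on $r'$, with $|\Delta u|\le2\sigma\Lambda$. The same argument applies with $S_2$, $\Phi_2$, $G_2$ and the interval $|\Delta v|\le4\sigma\Lambda$. It shows that $\Delta v$ is within $\tilde O(\sigma)$ of $N(\Delta u-\bar a,\sigma^2)$.

Thus $(\Delta u,\Delta v)$ is within $\tilde O(\sigma)$ of $\sigma(\xi_1+\xi_2,\,\xi_2+\xi_3)$, where the $\xi_j$ are independent standard normal variables. This proves (ii) and the first part of (i). The same tail bounds apply with the two updates exchanged, which completes (i).

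*The means.* All the events just used have negligible complements. The quantities averaged below either are bounded by a power of $t$ on those events or have second moments so bounded. We may therefore pass between these events and $\mathcal G$ at negligible cost.

We have $E\bar V=K^{-1}\sum\nabla\phi(x+z_i)$. The point $x+z_i$ has $|\Delta|=\tilde O(\sigma^2)$ and $\Delta w=(y_i-J_i\mu)/m+\tilde O(\sigma^4)$. By (A.1),

$$ES_1=\sigma^2(Y-N\mu)+\tilde O(\sigma^4),\qquad ES_2=-\sigma^2(Y-N\mu)+\tilde O(\sigma^4).$$

The logarithmic derivative of the conditional density of $r'$ is $K\{\bar V_1-\phi_r(r',s)\}+\partial_r\log g(r',s)$. Its truncated expectation over the interval above is a difference of endpoint densities, and so is negligible. Multiply by $r\sigma^2$, and treat $s'$ in the same way. This gives

$$\begin{aligned}E[\Phi_1(r',s);\mathcal G]&=ES_1+\sigma^2(G_1-1)+\tilde O(\sigma^3),\\ E[\Phi_2(r',s');\mathcal G]&=ES_2+\sigma^2(G_2-1)+\tilde O(\sigma^3).\end{aligned}$$

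Now insert (A.1). Both $(\Delta u)^2$ and $(\Delta w)^2$ have truncated mean $2\sigma^2+\tilde O(\sigma^3)$, so

$$\begin{aligned}E[\Delta u;\mathcal G]&=\sigma^2(Y-N\mu+G_1-1+\omega)+\tilde O(\sigma^3),\\ E[\Delta w;\mathcal G]&=\sigma^2(Y-N\mu-G_2+\omega)+\tilde O(\sigma^3).\end{aligned}$$

The second line is the assertion for $\Delta w$. Subtraction gives the assertion for $\Delta v$. □

### Irregular steps

Proposition 1 says nothing about steps starting outside $\Omega$. We control them through the invariant measure.

Let $\gamma\ge0$ and $\alpha_0=\max(1-\gamma,0)$. Put $\beta_0=Y+c-\gamma$ in the Poisson model and $\beta_0=\min(Y+c,\,N-Y+d)-\gamma$ in the binomial model. By (2.2), $\beta_0>\alpha_0$. Fix $\beta\in(\alpha_0,\beta_0)$, and choose $\delta$ so that

$$\beta+\gamma<(1-\delta)(\beta_0+\gamma).$$

Define

$$W(x)=(1+t)^\beta,\qquad F(x)=E_x[W(x)+W(X_1);\mathcal G^c].$$

Note that $F\ge W$ outside $\Omega$.

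**Lemma 3.** *For every sufficiently large $t_0$, $\pi(F)<\infty$.*

**Proof.** Let

$$\Omega'=\{t\ge2t_0,\ \min(r,s)\ge2t^\delta,\ \mu\le\tfrac12\log^2t\}\subset\Omega.$$

We first show that $W$ is integrable outside $\Omega'$. Bounded values of $t$ contribute a finite amount. For large $T$, consider the set $\{T\le t<2T,\ r<2t^\delta\}$. On it $L\le CT^{-(1-\delta)Y}$, and its prior mass is at most $CT^{\gamma-(1-\delta)c}$. Its contribution is at most $CT^{\beta+\gamma-(1-\delta)(Y+c)}$, which is summable over dyadic $T$.

In the binomial model, the set $\{s<2t^\delta\}$ is handled symmetrically. In the Poisson model, for large $t$ it lies in $\{\mu>\frac12\log^2t\}$, where

$$L\le Ct^Y\exp\{-rJ_1/(s+J_1)\}\le Ct^Y\exp\{-(\log^2t)/C\}.$$

Thus $W$ is integrable outside $\Omega'$. Together with Proposition 1(i) and (2.3), this handles the term $W(x)$ in $F$.

For $W(X_1)$, start the chain from $\pi$ and split $\mathcal G^c$ into three parts.

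1. The part with $X_1\notin\Omega'$ contributes a finite amount, by invariance of $\pi$.
2. Suppose $X_1\in\Omega'$ and $\max(|\Delta u|,|\Delta v|)>1/10$. The time reversal of the chain under $\pi$ draws $\theta$, then $s$, then $r$. By Proposition 1(i), this event has negligible conditional probability given $X_1$.
3. Otherwise $X_0\in\Omega$ and $W(X_1)\le CW(X_0)$, and the estimate for $W(x)$ applies. □

### Proof of Proposition 2

Start at a point where $F$ is finite. Then $F(X_n)$ is finite for all $n$, almost surely. In the test functions below, replace $r$ and $s$ by $\max(r,1)$ and $\max(s,1)$, including in the definition of $w$. This affects neither regular steps nor, for large $R$, the time $\tau_R$. Write $m_*=\min(r,s)$.

*The test function.* Put $U_\alpha=s^\alpha(e^{\kappa w}+e^{-\kappa w})$. Direct calculation gives

$$\mathcal Ae^{\alpha v\pm\kappa w}=\big\{\alpha(\alpha+\gamma-1)+\kappa^2\pm\kappa(b(w)-\alpha)\big\}\,e^{\alpha v\pm\kappa w}. \tag{A.2}$$

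As $w\to-\infty$, $b(w)\to Y+c-\gamma\ge\beta_0$. As $w\to+\infty$, $b(w)\to-(N-Y+d-1)<0$ in the binomial model, and $b(w)\sim-N\mu$ in the Poisson model.

Choose $\kappa>0$ with $\alpha_0+\kappa<\beta$ and, in the binomial model, $\kappa<N-Y+d-1$. The first term in braces in (A.2) vanishes at $\alpha=\alpha_0$. Consequently, for $\alpha=\alpha_0$ and for all slightly larger $\alpha$,

$$\mathcal AU_\alpha\le-C^{-1}(1+\mu)U_\alpha\quad\text{when }|w|\text{ is large}. \tag{A.3}$$

Fix such an $\alpha>\alpha_0$ with $\alpha+\kappa<\beta$. Take $\alpha<1$ if $\gamma>0$, and $1<\alpha<2$ if $\gamma=0$. Write $U=U_\alpha$ and

$$f=s^\alpha-\eta U.$$

We have $\mathcal As^\alpha=\alpha(\alpha+\gamma-1)s^\alpha>0$. Hence (A.3) gives $\mathcal Af\ge C^{-1}(1+\mu)U$ for every $w$, provided $\eta>0$ is small.

In both models $\sigma^2(1+\mu)\ge1/(Km_*)$ and $\sigma^2\le2/m_*$ on $\Omega$. Since $|f|_3\le CU$, the error in (3.2) is absorbed when $t_0$ is large. Outside $\Omega$ there are no regular steps, and $U\le CW\le CF$. Thus, for some $c_1>0$ and all $x$,

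$$E_x[f(X_1)-f(x);\mathcal G]\ge c_1U/m_*-CF. \tag{A.4}$$

Choose $w_0$ so that $f\le-\eta U/2$ when $|w|>w_0$. Set $w_1=w_0+1$ and $\varepsilon_0=\min(1/2,\,c_1/6)$. Write $\tau=\tau_R$ and $\nu=n+R$, with $R$ large enough that $\tau>0$. Put

$$H_n=U(X_n)\Big(\frac1{m_*(X_n)}+\frac1\nu\Big).$$

We claim that there is $c_2>0$ such that, for $n<\tau$ and at the point $X_n$,

$$c_1U/m_*-\{(1+1/\nu)^\alpha-1\}f\ge c_2H_n. \tag{A.5}$$

The expression in braces lies between $\alpha/(2\nu)$ and $3/\nu$. If $|w_n|>w_0$, use $-f\ge\eta U/2$. If $|w_n|\le w_0$, then $m_*\le s_n<\varepsilon_0\nu$ and $f\le U$. The subtracted term is then at most $c_1U/(2m_*)$, and $H_n\le2U/m_*$. This proves the claim.

We also record that

$$|w_n|>w_0\quad\text{or}\quad s_n\le\nu \tag{A.6}$$

holds for all $n<\tau$. It holds at $n=\tau$ if the last step is regular, because such a step changes $w$ by less than one and $s$ by a factor less than two.

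*Case 1: $\gamma>0$.* For $n\le\tau$, set $Z_n=f(X_n)/\nu^\alpha$, with one exception. If the step ending at $\tau$ is irregular, set $Z_\tau=-W(X_\tau)/(\tau+R)^\alpha$. By (A.6),

$$Z_n\le1\quad\text{and}\quad(s_n/\nu)^\alpha\le C(2-Z_n)\qquad(n\le\tau). \tag{A.7}$$

Since $|f|\le CW$, irregular steps contribute at least $-CF(X_n)/(\nu+1)^\alpha$ to the drift. By (A.4) and (A.5), for $n<\tau$,

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge A_n:=\frac{c_2H_n-CF(X_n)}{(\nu+1)^\alpha}. \tag{A.8}$$

We have $\pi(U/m_*)=\infty$, by (2.3) and $\alpha-1+\gamma>0$. By Lemmas 1 and 3, the partial sums of $(CF-\frac12c_2U/m_*)(X_n)$ are bounded by a finite random variable $\Gamma\ge0$, which does not depend on $R$. Also, since $\alpha<1$,

$$H_n\ge m_*^{\alpha-1}+m_*^\alpha/\nu\ge\nu^{\alpha-1}.$$

Summation by parts now gives

$$D_n=\sum_{k<n}A_k\ge C^{-1}\log(1+n/R)-\Gamma R^{-\alpha}.$$

Lemma 2 shows that $\tau<\infty$ almost surely. With $a=1$, it also shows that $D_\tau-Z_\tau$ is bounded above in probability as $R\to\infty$. Since $Z_\tau\le1$, both $\tau/R$ and $-Z_\tau$ are bounded above in probability. By (A.7), so is $s_\tau/R$.

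*Case 2: $\gamma=0$.* Now $\alpha>1$, and a second test function is needed. Put

$$f_0=s\log s-\eta'U_1.$$

Here $\mathcal A(s\log s)=s$, and (A.3) holds for $U_1$ because $\alpha_0=1$. Also $|f_0|\le CW$, and $|f_0|_3=\tilde O(U_1)$ on $\Omega$. The argument for (A.4) therefore applies, for small $\eta'>0$ and large $t_0$. Since $U_1/m_*\ge1$, it gives

$$E_x[f_0(X_1)-f_0(x);\mathcal G]\ge c_3-CF,\qquad c_3>0.$$

For a large constant $C_2$, define

$$Z_n=C_2\frac{f(X_n)}{\nu^\alpha}+\frac{f_0(X_n)}{\nu\log\nu},$$

with the same exceptional value at $\tau$ as in Case 1. Writing $z=s_n/\nu$ and using $1<\alpha<2$, we have

$$\frac{f_0(X_n)}{\nu\log\nu}\le z(1+\log_+z)\le C(z^{\alpha-1}+z^\alpha)\le\frac{C\nu H_n}{(\nu+1)^\alpha}. \tag{A.9}$$

When $|w_n|>w_0$, the first term of $Z_n$ is at most $-C_2\eta z^\alpha$. Thus (A.6) and (A.9) show that $Z_n$ is bounded above if $C_2$ is large.

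Replacing $\nu$ by $\nu+1$ lowers the second term of $Z_n$ by at most $C/\nu$ times its positive part. By (A.9), this loss is at most $CH_n/(\nu+1)^\alpha$. For large $C_2$ it is covered by the gain $C_2c_2H_n/(\nu+1)^\alpha$ from the first term, computed as in (A.8). Therefore, for $n<\tau$,

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge\frac{c_3-CF(X_n)}{(\nu+1)\log(\nu+1)}.$$

The measure $\pi$ is infinite, so Lemma 1 bounds the partial sums of $CF(X_n)-c_3/2$ from above. Since $\sum1/(\nu\log\nu)=\infty$, summation by parts gives $D_n\to\infty$. Lemma 2 gives $\tau<\infty$. □

### Proof of Proposition 3

We may assume that $q$ is a finite mixture of normal densities, since these mixtures are dense among probability densities. Put $\chi(v,w)=1/\{Ke^v\mu(w)\}$. By Proposition 1, the chain $(v_n-\log R,\,w_n)$, run at $R$ steps per unit time, has limiting generator $\mathcal L=\chi\mathcal A$ on compact sets.

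*A diffusion that draws $q$.* Let $\rho(v,w)$ be the product of the standard normal density in $v$ and $q(w)$. Consider

$$\mathcal L'=(2\rho)^{-1}\operatorname{div}(\rho\chi\Sigma\nabla).$$

This operator has smooth coefficients and the same nondegenerate second-order part as $\mathcal L$. Since $\int\rho\chi<\infty$, there are compactly supported cutoffs increasing to one whose Dirichlet energies tend to zero. The associated diffusion is therefore recurrent (Fukushima, Oshima and Takeda 2011, Theorem 1.6.3). It does not explode, has positive transition densities, and is ergodic with stationary density $\rho$.

Its $w$ coordinate is a continuous semimartingale with a strictly positive rate of quadratic variation. By the occupation times formula, its normalized occupation measure on $[0,T]$ has a density $\ell_T$. Under the stationary law, the occupation densities of successive unit intervals form a stationary ergodic sequence in $L^1(\mathbb R)$, with norm one and mean $q$. The ergodic theorem in a separable Banach space gives $\|\ell_T-q\|\to0$ almost surely.

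From any starting point, the law at time one is equivalent to $\rho$, and the first unit of time affects $\ell_T$ by at most $2/T$. Hence there is $T_0$ such that

$$P(\|\ell_T-q\|<\varepsilon/4)>0\quad\text{for every starting point and every }T\ge T_0. \tag{A.10}$$

*Transfer to the chain.* By compactness, it suffices to consider a sequence of starting points and run lengths with

$$s=R\to\infty,\qquad w\to w_*,\qquad M/R\to T\in[T_0,T_1],$$

and to show that the probability in the proposition has a positive lower limit along it.

Start the diffusions at $(0,w_*)$. For a large enough open ball $O$, the event in (A.10) still has positive probability when the path is also required to stay in $O$ until time $T$. By Girsanov's theorem, the same event has some probability $p_*>0$ for the $\mathcal L$-diffusion.

Let $k_h$ be the $N(0,h^2)$ density. For all small $h$, that event implies $\|\ell_T*k_h-q\|<\varepsilon/2$. The paths that stay in $O$ and whose smoothed occupation measure satisfies this inequality form an open set in the uniform topology.

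Proposition 1 gives convergence of the truncated means and covariances, and negligibility of large jumps, uniformly on compact sets. These are the hypotheses of the diffusion approximation theorem (Stroock and Varadhan 1979, Theorem 11.2.3). We apply it after modifying the chain and the coefficients outside a ball larger than $O$. The portmanteau theorem shows that, with probability at least $p_*-o(1)$, the rescaled chain stays in $O$, its first $M$ steps are regular, and

$$\Big\|\frac1M\sum_{n<M}k_h(\cdot-w_n)-q\Big\|\le\varepsilon/2+o(1). \tag{A.11}$$

Neither $O$ nor $p_*$ depends on $h$.

*Removing the smoothing.* Let $n_*$ be the first of three times: $M$, the exit time from $O$, and the end of the first irregular step. Put

$$\tilde\pi=\frac1M\sum_{n<n_*}k_{1/\sqrt{m_n}}(\cdot-w_n).$$

For $n<n_*$ we have $m_n\asymp R$. On the event just described, Proposition 1(ii) gives $\|\hat\pi_M-\tilde\pi\|=o(1)$, and (A.11) gives $\|\tilde\pi*k_h-q\|\le\varepsilon/2+o(1)$. We shall prove that

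$$\limsup_{R\to\infty}E\|\tilde\pi-\tilde\pi*k_h\|\le C\sqrt h\qquad(0<h<1). \tag{A.12}$$

For small $h$, Markov's inequality then gives $\liminf P(\|\hat\pi_M-q\|<\varepsilon)\ge p_*/2$, which completes the proof.

The Fourier transform of $\tilde\pi$ is

$$\Psi(\xi)=\frac1M\sum_{n<n_*}\exp\{i\xi w_n-\xi^2/(2m_n)\}.$$

For $|\xi|\ge1$, define

$$Q(m)=\frac{e^{-\xi^2/(2m)}}{1-e^{-\xi^2/(Km)}},\qquad f_\xi(x)=e^{i\xi w}Q(m).$$

The function $Q$ and its first two derivatives with respect to $\log m$ are bounded by $Cm/\xi^2$.

Let $x$ be a state whose rescaled position lies in $O$. Apply Proposition 1(iii) to the linear term of $e^{i\xi\Delta w}-1$. Apply Proposition 1(ii) to the remainder, which is at most $\xi^2(\Delta w)^2/2$ in modulus. This gives

$$E_x[e^{i\xi\Delta w}-1;\mathcal G]=e^{-\xi^2/(Km)}-1+O(|\xi|/R)+\xi^2\tilde O(R^{-3/2}).$$

Let $m'$ be the new value of $m$. The truncated means and second moments of the increments are $O(1/R)$, so

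$$\big|E_x[e^{i\xi\Delta w}\{Q(m')-Q(m)\};\mathcal G]\big|\le\frac{CR}{\xi^2}\cdot\frac{1+|\xi|}R\le\frac C{|\xi|}.$$

Combining these estimates,

$$E_x[f_\xi(X_1)-f_\xi(x);\mathcal G]=-e^{i\xi w-\xi^2/(2m)}+O(1/|\xi|)+\tilde O(R^{-1/2}). \tag{A.13}$$

The same derivative bounds give $E_x[|f_\xi(X_1)-f_\xi(x)|^2;\mathcal G]\le CR/\xi^2$.

Now sum the regular increments of $f_\xi$ over $n<n_*$. The sum telescopes, so it is $O(R/\xi^2)$. It differs from the sum of the conditional means (A.13) by a martingale with second moment at most $CMR/\xi^2$. Dividing by $M\asymp R$, we obtain

$$E|\Psi(\xi)|^2\le C\xi^{-2}+\tilde O(R^{-1}).$$

This bound is trivial for $|\xi|<1$. For $|\xi|>\sqrt R\log R$ we use instead $|\Psi(\xi)|\le e^{-\xi^2/(CR)}$. Plancherel's theorem gives

$$E\|\tilde\pi-\tilde\pi*k_h\|_2^2\le C\int\xi^{-2}(1-e^{-h^2\xi^2/2})^2\,d\xi+o(1)=Ch+o(1).$$

Outside a fixed bounded interval, $\tilde\pi$ and $\tilde\pi*k_h$ have mass at most $Ch^2+o(1)$. The Cauchy-Schwarz inequality on that interval yields (A.12). □

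### Proof of Theorem 2

The chain is irreducible with invariant measure $\pi$, so it is positive recurrent exactly when $\pi$ is finite, that is, when $\gamma<0$. Assume now that $\gamma\ge0$, and start at a point where $F$ is finite. Lemma 3 allows us to enlarge $t_0$ as needed.

Let $\gamma>1$. Take $0<a<\gamma-1$ and $f=\max(s,1)^{-a}$. On $\Omega$ we have $\mathcal Af=-a(\gamma-1-a)f$. By (3.2), the process $Z_n=-f(X_n)$ has drift at least $(H-CF)(X_n)$, where

$$H=\tfrac12a(\gamma-1-a)\sigma^2f\,1_\Omega.$$

By (2.3), $\pi(H)=\infty$. If the chain were recurrent, Lemma 1 would give $D_n\to\infty$. This contradicts Lemma 2 with $\tau\equiv\infty$, so the chain is transient.

Let $0\le\gamma\le1$, and take $f=\log\log\max(s,e)$. On $\Omega$,

$$\mathcal Af=-v^{-2}+(\gamma-1)v^{-1}\le-(\log t)^{-2},$$

which absorbs the error in (3.2). Thus $Z_n=-f(X_n)$ has drift at least $-CF(X_n)$.

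Suppose the chain were transient. Then $\sum F(X_n)<\infty$ by Lemma 1, and Lemma 2 gives $\sup_nf(X_n)<\infty$ almost surely. On the other hand, each set $\{s\le C\}$ has finite $\pi$-measure, because its part with large $t$ lies outside $\Omega$. By Lemma 1, each such set is visited only finitely often, so $s_n\to\infty$. This contradiction proves recurrence, and the recurrence is null because $\pi$ is infinite. □
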